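# A Pairing Proof of the Graphical-Neural Equivalence for Counterfactual Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural model can be trusted to decide whether a counterfactual is identifiable only if restricting attention to neural models hides no competing explanation of the data. Xia, Pan and Bareinboim proved that neural causal models (NCMs) have this property for every causal diagram and every collection of observational and experimental distributions. Their argument rests on a discretization theorem for structural causal models and on two neural representation lemmas. In this paper, we prove their theorem at full strength without these results. First, we discretize each exogenous variable through one identity, which pairs two independent samples so that their errors cancel. Second, we write each resulting mechanism as a network with two hidden layers, in one formula. The only outside result used is Fubini's theorem. No canonical partition, Carathéodory theorem, separating hyperplane or limit is needed.

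## 1 Introduction

Would a patient who died under one treatment have survived under another? A *structural causal model* (SCM) gives such questions a precise meaning (Pearl, 2000). It induces observational ($\mathcal L_1$), interventional ($\mathcal L_2$) and counterfactual ($\mathcal L_3$) distributions, and the first two layers generally leave the third undetermined (Bareinboim et al., 2022). The *identification* problem asks whether a causal diagram and the available data nevertheless fix the answer to a given query.

One line of work solves this problem symbolically, by operating on the diagram (Shpitser & Pearl, 2007; Correa et al., 2021). Another searches for two neural models that fit the data and disagree on the query (Xia et al., 2021). The main theorem of Xia, Pan and Bareinboim (2022, Thm. 3) says that the graphical and neural notions of identifiability coincide for all counterfactual queries.

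The difficulty is that the fit must be exact. An SCM may have arbitrary exogenous spaces and arbitrary measurable mechanisms, while a network has finitely many units. The original proof bridges this gap by importing the discrete-SCM theorem of Zhang et al. (2022) and then composing two network constructions of Xia et al. (2021). A recent relational extension takes the same two stages (Ejaz & Bareinboim, 2026). The shortest route we can assemble from earlier work instead replaces one latent variable at a time, as Rosset, Gisin and Wolfe (2018) do for Bell networks. Its substantial step is a statement about convex hulls that need not be closed, proved either by separation theory or by a geometric induction.

We keep the one-at-a-time scheme and reduce its substantial step to the calculation of one expectation. The paper makes three contributions:

1. We discretize an exogenous variable by a pairing identity that uses only independence and linearity (Lem. 1).
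2. We obtain exact $\mathcal L_3$ expressiveness with one explicit network of two hidden layers per mechanism (Thm. 2).
3. We deduce the graphical-neural equivalence (Thm. 3) for arbitrary diagrams, exogenous spaces, data and queries.

Complete proofs appear in Appendix A. Appendix B attributes each ingredient and compares the argument with earlier ones.

**Preliminaries.** Capital letters stand for variables, lowercase letters for values, boldface for sets, and $\mathcal D_X$ for the domain of $X$. An SCM $\mathcal M$ has finitely many endogenous variables $\mathbf V$, each with a finite domain coded by real numbers or vectors. Each $V\in\mathbf V$ is produced by a measurable mechanism $f_V(\mathbf{pa}_V,\mathbf u_V)$, and the parent relation is acyclic.

The exogenous variables $\mathbf U$ are mutually independent and range over arbitrary probability spaces. Confounding arises when the sets $\mathbf U_V$ overlap. This is the convention under which the original theorem is proved (Xia et al., 2022, App. A.2), and Appendix C shows that it cannot be dropped. The *causal diagram* of $\mathcal M$ has $W\to V$ when $W$ is an argument of $f_V$, and $W\leftrightarrow V$ when $f_W$ and $f_V$ share an exogenous argument.

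**Definition 1 (Counterfactual Layer).** Let $\mathbf V_{\mathbf x}(\mathbf u)$ be the solution of the model at $\mathbf U=\mathbf u$ after the mechanisms of $\mathbf X\subseteq\mathbf V$ are replaced by constants $\mathbf x$. Then $\mathcal L_3(\mathcal M)$ consists of all joint distributions of components of the vectors $\mathbf V_{\mathbf x}(\mathbf U)$, across all interventions, including the empty one. We write $\mathbf y_*$ and $\mathbf x_*$ for assignments of values to such components. ∎

**Definition 2 ($\mathcal G$-NCM; Xia et al., 2021).** Let $\mathbb C(\mathcal G)$ be the set of maximal cliques of the bidirected part of a diagram $\mathcal G$, including isolated vertices. A $\mathcal G$-NCM is an SCM with one exogenous variable $\widehat U_{\mathbf C}\sim\mathrm{Unif}[0,1]$ for each $\mathbf C\in\mathbb C(\mathcal G)$. The mechanism of $V$ is a feedforward network whose arguments are the parents of $V$ in $\mathcal G$ and $(\widehat U_{\mathbf C})_{\mathbf C\ni V}$. ∎

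As in the original proof, the networks we construct use the step activation $\sigma(z)=\mathbb 1[z\ge0]$. We write $\Omega^*(\mathcal G)$ for the class of SCMs with diagram $\mathcal G$, and $\Omega(\mathcal G)$ for the class of $\mathcal G$-NCMs.

## 2 Neural Representation of Counterfactuals

The equivalence needs two properties of NCMs. The first is that they produce no distribution forbidden by the diagram.

**Theorem 1 (Consistency).** *Every $\mathcal G$-NCM has causal diagram $\mathcal G$. Hence it satisfies every $\mathcal L_3$ constraint common to the models in $\Omega^*(\mathcal G)$.* ∎

The second is that they produce every distribution the diagram allows. To see what this involves, take independent uniform variables $U_1,U_2$ on $[0,1]$ and set

$$X=\mathbb 1[U_1\ge \tfrac12],\qquad Y=\mathbb 1[U_2<U_1^2/2],\qquad Z=\mathbb 1[U_2\ge\tfrac12].$$

The diagram is $X\leftrightarrow Y\leftrightarrow Z$. No step network computes $f_Y$, because its decision boundary is curved. However, the law of $(X,Y,Z)$ given $U_1=u$ is affine in $u^2$ on each half of $[0,1]$, and the averages of $u^2$ on these halves are $1/12$ and $7/12$. We may therefore replace $U_1$ by a fair choice between $\sqrt{1/12}$ and $\sqrt{7/12}$. The joint law is unchanged, and $Y$ now compares $U_2$ with either $1/24$ or $7/24$, which a step network can do.

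Such a replacement is always available, and it leads to the next result.

**Theorem 2 (Expressiveness).** *For every $\mathcal M\in\Omega^*(\mathcal G)$, some $\widehat M\in\Omega(\mathcal G)$ satisfies $\mathcal L_3(\widehat M)=\mathcal L_3(\mathcal M)$. Each mechanism of $\widehat M$ can be taken to have two hidden layers of step units and a linear output.* ∎

The idea is as follows. Freezing one exogenous variable at a random value gives a random vector $A$ of counterfactual probabilities, which is correct on average. Let $S$ be its error in one coordinate, and let $(A',S')$ be an independent copy. When $S>0\ge S'$, the vector

$$SA'-S'A$$

is a nonnegative combination of the two samples, and its error in that coordinate is $SS'-S'S=0$. After a constant rescaling, it is still correct on average. Doing this once per coordinate removes every error and mixes only finitely many values of the exogenous variable.

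## 3 Graphical and Neural Identification

Fix a true model $\mathcal M^*$ with diagram $\mathcal G$. Let $\mathbb Z=\{P(\mathbf V_{\mathbf z_k})\}_{k=1}^{\ell}$ specify the available observational and interventional distributions, and let $\mathbb Z(\mathcal M)$ be their values in a model $\mathcal M$. Let $Q=P(\mathbf y_*\mid\mathbf x_*)$ be the query. It is evaluated in models where $P(\mathbf x_*)>0$, which are understood to include $\mathcal M^*$.

**Definition 3 (Identification).** For a class $\Omega$ of models, put

$$I(\Omega)=\{Q(\mathcal M):\mathcal M\in\Omega,\ \mathbb Z(\mathcal M)=\mathbb Z(\mathcal M^*)\}.$$

The query is *identifiable from $\mathcal G$ and $\mathbb Z$* if $I(\Omega^*(\mathcal G))$ has at most one element. It is *neural identifiable from $\Omega(\mathcal G)$ and $\mathbb Z$* if $I(\Omega(\mathcal G))$ has at most one element. ∎

Xia et al. (2022, Def. 4) also require the distributions in $\mathbb Z(\mathcal M^*)$ to be positive. The result holds whether or not they are.

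**Theorem 3 (Graphical-Neural Equivalence; Xia et al., 2022).** *We have $I(\Omega(\mathcal G))=I(\Omega^*(\mathcal G))$. In particular, neural identifiability of $Q$ from $\Omega(\mathcal G)$ and $\mathbb Z$ is equivalent to its identifiability from $\mathcal G$ and $\mathbb Z$.* ∎

In words, the NCMs that fit the data offer exactly the same answers as the SCMs that do. This justifies both reading an identifiable query off a fitted NCM and testing identifiability by optimizing the query in each direction.

**Corollary 1 (Evaluation and Testing).** *The query $Q$ is identifiable from $\mathcal G$ and $\mathbb Z$ if and only if $\inf I(\Omega(\mathcal G))=\sup I(\Omega(\mathcal G))$. In that case $I(\Omega(\mathcal G))=\{Q(\mathcal M^*)\}$.* ∎

## 4 Conclusions

We gave a self-contained proof that neural and graphical counterfactual identification agree (Thm. 3). A pairing identity (Lem. 1) replaces each exogenous variable by a step function of a uniform one. The mechanisms then become constant on finitely many boxes, and so are networks with two hidden layers (Thm. 2). The foundation of the neural approach can thus be checked without the theory of canonical SCMs or any theorem of convex geometry.

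## A Proofs

### A.1 Proof of Theorem 1

*Proof.* The directed edges are those of $\mathcal G$ by Def. 2. Two mechanisms share an exogenous argument exactly when their variables lie in a common maximal clique, that is, when $\mathcal G$ joins them by a bidirected edge. ∎

### A.2 Proof of Theorem 2

The statement of the following lemma is classical (see App. B.3). The simplification lies in its proof.

**Lemma 1 (Pairing).** *Let $R$ be a random probability vector in $\mathbb R^d$. Then $p=\mathbb E[R]$ is a convex combination of finitely many values of $R$.* ∎

*Proof.* Let $K$ be the set of finite nonnegative combinations of values of $R$. Define linear functions

$$m(x)=x_1+\dots+x_d,\qquad s_j(x)=x_j-p_j\,m(x),$$

so that $m(p)=1$ and $s_j(p)=0$. For each $j=0,\dots,d$, we construct an integrable random vector $A$ with values in $K$ such that

$$\mathbb E[A]=p\qquad\text{and}\qquad s_1(A)=\dots=s_j(A)=0\ \text{ almost surely.}\tag{1}$$

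For $j=0$, take $A=R$. Suppose $A$ works for $j-1$, and put $S=s_j(A)$. Since $\mathbb E[S]=s_j(p)=0$,

$$c:=\mathbb E\big[S\,\mathbb 1[S>0]\big]=\mathbb E\big[-S\,\mathbb 1[S\le0]\big].$$

If $c=0$, then $S=0$ almost surely and we keep $A$. Otherwise, take an independent copy $(A',S')$ of $(A,S)$ and set

$$\widetilde A=\frac{SA'-S'A}{c}\;\mathbb 1[S>0]\,\mathbb 1[S'\le0].\tag{2}$$

The coefficients of $A$ and $A'$ are nonnegative, so $\widetilde A\in K$. By linearity, $s_i(\widetilde A)=0$ almost surely for $i<j$. Also $s_j(\widetilde A)=0$, because $SS'-S'S=0$. Each of the two terms in Eq. 2 is a product of independent integrable factors, and its scalar factor has mean $c/c=1$. Therefore

$$\mathbb E[\widetilde A]=\mathbb E\big[A'\,\mathbb 1[S'\le0]\big]+\mathbb E\big[A\,\mathbb 1[S>0]\big]=p,$$

and $\widetilde A$ works for $j$.

For $j=d$, Eq. 1 says that $A=m(A)\,p$ almost surely. Since $\mathbb E[m(A)]=1$, this holds at some outcome with $m(A)>0$, and so $p\in K$. Thus $p=\sum_k w_kr_k$ for finitely many values $r_k$ of $R$ and weights $w_k>0$. Applying $m$ gives $\sum_kw_k=1$. ∎

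*Proof of Theorem 2.* The endogenous variables whose mechanisms take a given $U\in\mathbf U$ as an argument form a bidirected clique. Assign $U$ to one maximal clique containing them, and let $U_{\mathbf C}$ be the tuple of variables assigned to $\mathbf C$ (a constant if there are none). The $U_{\mathbf C}$ are independent, and we may regard $f_V$ as a function of $\mathbf{pa}_V$ and $(u_{\mathbf C})_{\mathbf C\ni V}$.

Let $T=(\mathbf V_{\mathbf x}(\mathbf U))_{\mathbf x}$ be the table of outcomes under all interventions. There are finitely many possible tables, say $d$. By Def. 1, the law $p\in\mathbb R^d$ of $T$ determines $\mathcal L_3$, so it suffices to preserve $p$.

**Noise.** Fix $\mathbf C$. Let $R(u)$ be the law of $T$ when $U_{\mathbf C}$ is held at $u$ and the other exogenous variables keep their distributions. By independence and Fubini's theorem, $R$ is measurable and $\mathbb E[R(U_{\mathbf C})]=p$. Lem. 1 gives a finite convex combination $p=\sum_kw_kR(u_k)$.

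Cut $[0,1]$ into consecutive intervals of lengths $w_k$, each of the form $[a,b)$ except for the last, which is closed. Let $\varphi_{\mathbf C}$ equal $u_k$ on the $k$th interval. In every mechanism, substitute $\varphi_{\mathbf C}(\widehat U_{\mathbf C})$ for $U_{\mathbf C}$, where $\widehat U_{\mathbf C}$ is a fresh uniform variable. The law of $T$ in the new model is $\sum_kw_kR(u_k)=p$.

The new model again has one independent exogenous variable per clique, so we can repeat this step on it for the next clique. After all cliques are treated, the noise is that of Def. 2, the law of $T$ is still $p$, and the mechanisms are

$$\hat f_V\big(\mathbf{pa}_V,(\hat u_{\mathbf C})_{\mathbf C\ni V}\big)=f_V\big(\mathbf{pa}_V,(\varphi_{\mathbf C}(\hat u_{\mathbf C}))_{\mathbf C\ni V}\big).$$

**Network.** Write the input of $\hat f_V$ as $z\in\mathbb R^n$. Choosing a value of $\mathbf{pa}_V$ and one interval for each $\mathbf C\ni V$ specifies a cell $B$, on which $\hat f_V$ has a constant value $v_B$. These finitely many cells partition the input domain. Each is the intersection of that domain with a box $\prod_{i=1}^n[a_{B,i},b_{B,i})$: use short intervals around the parent coordinates, and extend any last noise interval past $1$. Hence, on the whole input domain,

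$$\hat f_V(z)=\sum_B v_B\;\sigma\!\Big(\sum_{i=1}^n\big[\sigma(z_i-a_{B,i})-\sigma(z_i-b_{B,i})\big]-n\Big).\tag{3}$$

Indeed, the $i$th bracket is the indicator of $a_{B,i}\le z_i<b_{B,i}$, so the outer unit fires exactly when $z\in B$. Eq. 3 is a network with two hidden layers and the arguments required by Def. 2. ∎

If the values of $V$ are coded as bit vectors and step units are wanted at the output as well, apply $\sigma(\,\cdot-\tfrac12)$ to each coordinate of Eq. 3. This does not change the function.

### A.3 Proof of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Thm. 1 gives $\Omega(\mathcal G)\subseteq\Omega^*(\mathcal G)$, so $I(\Omega(\mathcal G))\subseteq I(\Omega^*(\mathcal G))$. Conversely, Thm. 2 matches any $\mathcal M\in\Omega^*(\mathcal G)$ with a $\mathcal G$-NCM having the same $\mathcal L_3$. The two models agree on $\mathbb Z$, on $P(\mathbf x_*)$ and on $P(\mathbf y_*,\mathbf x_*)$. This gives the reverse inclusion. ∎

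*Proof of Corollary 1.* By Thm. 3, $I(\Omega(\mathcal G))$ equals $I(\Omega^*(\mathcal G))$, which contains $Q(\mathcal M^*)$. A nonempty subset of $[0,1]$ is a singleton exactly when its infimum and supremum agree. ∎

## B Relation to Earlier Proofs

### B.1 Xia et al. (2022) and Zhang et al. (2022)

Apart from the depth bound, the results of Secs. 2 and 3 are those of Xia et al. (2022). The grouping of noise by cliques and the passage from expressiveness to identification are also theirs. The proof of expressiveness differs in two ways.

1. They import the discrete-SCM theorem of Zhang et al. (2022). Its proof constructs canonical partitions of the exogenous domains and then realizes the probabilities of their intersections with finitely many states. Here no partition of the original domains is analyzed. All we retain is the observation, going back to Balke & Pearl (1994), that a single finite-valued variable carries every counterfactual.
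2. They import one network that samples a discrete law and another that evaluates a finite function (Xia et al., 2021, Lems. 4 and 5), and compose these while forwarding the other inputs through the layers. Eq. 3 treats parents and noise alike, so there is nothing to compose. Recognizing a box with two threshold layers is standard (see Lippmann, 1987).

### B.2 Rosset et al. (2018)

This is the closest earlier work. Freezing one latent variable, expressing the target law as a finite mixture, and moving to the next variable is the scheme of their Prop. 2. It is also used by Becsi & Hoban (2026). Our argument differs in two ways.

1. We apply the scheme to the whole table $T$, so that joint distributions across interventions are preserved.
2. Their Appendix A obtains the finite mixture by splitting the measure into three conditional measures according to the sign of a coordinate. It then recenters, shears, projects, applies an induction hypothesis to each of the three parts, and lifts and recombines the results. We also split by sign, but Eq. 2 replaces all the subsequent geometry.

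### B.3 Richter (1957) and two-point decompositions

Lem. 1 is Richter's theorem for probability vectors, without its bound on the number of points. The usual proof invokes a supporting or separating hyperplane for a convex set that need not be closed, and descends in dimension when the distribution lies in that hyperplane (Bayer & Teichmann, 2006; Neely, 2024, Lem. 12). That proof is brief once the separation theorem is granted. The proof in App. A.2 has no such theorem behind it.

The weights in Eq. 2 come from the classical decomposition of a centered law on the line into centered two-point laws, familiar from Skorokhod embedding. See Pinelis (2008) for such decompositions and Domansky (2011) for a planar version. Cancelling one coordinate at a time between vectors of opposite sign is the idea of Fourier–Motzkin elimination. We do not know of an earlier proof of Lem. 1 that combines the two in this way.

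## C Further Discussion and Examples

The definition of a causal diagram in Xia et al. (2022) draws $V\leftrightarrow W$ whenever $\mathbf U_V$ and $\mathbf U_W$ are dependent. One might hope that Thm. 3 extends to arbitrary joint exogenous laws under this pairwise rule. It does not, so the independence convention shared by their proof and ours is needed.

**Example 1.** Let $B_1,\dots,B_5$ be independent fair bits. Put $U_X=B_1$, $U_Z=B_2$, $U_W=B_3$ and $U_Y=(N_0,N_1)$, where

$$N_0=B_4,\qquad N_1=\begin{cases}B_2\oplus B_3&\text{if }B_1=0,\\ B_5&\text{if }B_1=1.\end{cases}$$

Let $X=U_X$, $Z=U_Z$, $W=U_W$ and $Y=N_X$. The variable $U_Y$ is uniform given $(B_1,B_2)$, and also given $(B_1,B_3)$. The four exogenous variables are therefore pairwise independent, and the pairwise rule yields a diagram $\mathcal G$ whose only edge is $X\to Y$. The distribution $P(\mathbf V)$ is uniform, and

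$$Q=P(Y_{X=1}=0,\,Z=0,\,W=0)=\tfrac14\big(\tfrac12+\tfrac14\big)=\tfrac3{16}.$$

In a $\mathcal G$-NCM, $Y_{X=1}$ is independent of $(X,Z,W)$. Every $\mathcal G$-NCM that fits $P(\mathbf V)$, such as four independent fair coins, thus gives $Q=\tfrac14P(Y=0\mid X=1)=\tfrac18$. So $Q$ is neural identifiable from $P(\mathbf V)$, but it is not identifiable in the enlarged class of SCMs. ∎

## D Frequently Asked Questions

**Q1. Why is universal approximation not enough?**

**Answer.** Def. 3 considers only models that match the data exactly. Networks that approximate two conflicting SCMs may both miss $\mathbb Z(\mathcal M^*)$ slightly, and then they do not witness non-identifiability.

**Q2. Are nested counterfactuals covered?**

**Answer.** Yes. To evaluate $Y_{x,W_{x'}}$, read $w=W_{x'}$ from the table $T$ and then read $Y_{x,w}$. Deeper nesting repeats this lookup, so every nested counterfactual is a function of $T$.

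**Q3. Does the shorter proof give anything up?**

**Answer.** It gives up nothing asserted by Thms. 1–3 of Xia et al. (2022). It does not reproduce the bounds on the number of latent states in Rosset et al. (2018) and Zhang et al. (2022), which those theorems do not need. Like the original, it assumes finite endogenous domains. For approximation results with continuous variables, see Tan et al. (2024).
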